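\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\DeclareMathOperator{\softmin}{soft-min}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\OO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bd}{\boldsymbol\delta}

\title{Timescales Select the Size of the Coalition:\\ Learning Mean Field Control Games along One Trajectory}
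\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiscale Reinforcement Learning (RL) for mean field problems rests on the idea that a learner treats a slowly updated population as competitors and a quickly updated one as partners. We prove an exact version of this idea. Let an agent interact with running averages of her own trajectory, updated at rates $\rho^i$, and let her assign credit to past actions over a horizon $1/\beta$. As the rates go to zero, in any proportions, she values her actions as would a coalition controlling the fraction $\kappa_i=\rho^i/(\rho^i+\beta)$ of the $i$-th population. Both costs and transitions may depend on the populations. This gives one model-free algorithm, run along one trajectory, for Mean Field Games (MFG), Mean Field Control (MFC), Mean Field Control Games (MFCG) and all intermediate games. For monotone ergodic problems with interaction through the cost, it converges almost surely to exact equilibria with no stability assumption. We also show that the existing three-timescale Q-learning algorithm does not solve MFCG: in a two-state model satisfying all the hypotheses of \cite{AFLZ24}, it selects the worst policy.
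\end{abstract}

\section{Introduction}

\subsection{Background}

In an MFG, an agent takes the population distribution as given. In an MFC problem, a planner accounts for the effect of the policy on that distribution. An MFCG \cite{ADFLL22} has both features: a group controls its local distribution and takes the global one as given. It was proposed in \cite{AFL22} that the same RL algorithm, run along the trajectory of one agent, can be made competitive or cooperative just by changing the rate at which it updates the distribution.

This proposal has been hard to justify. The rest points of the averaged Q-learning iteration do not involve the learning rates. Moreover, \cite{ALWX24} observe that the iteration does not explicitly contain the term which separates the optimality equation of MFC from that of MFG. The convergence analyses in \cite{AFLZ23} for MFC and \cite{AFLZ24} for MFCG concern a modified algorithm, with one auxiliary population for each state-action pair. That construction was extended to continuous spaces in \cite{FLZ25}. We show in Theorem \ref{th:counter} that, already with two states, its limit can be the worst policy.

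Our main purpose is to show that the original proposal is nevertheless right, once the rate of each distribution is compared with the proper quantity. This quantity is the rate $\beta$ at which the learner forgets her past actions. One visit to a state raises a running average by $\rho(1-\rho)^t$ after $t$ steps, and the learner gives this effect the weight $(1-\beta)^t$. Summing over $t$ suggests that she internalizes the fraction
\begin{equation}\label{eq:law}
\kappa=\frac{\rho}{\rho+\beta}
\end{equation}
of her effect on the population. Theorem \ref{th:law} proves this, with an error bound uniform in all the rates, and includes the feedback of the populations on the dynamics. It concerns the exact Q-function of the self-interacting process, so it is not tied to one way of estimating that function. Theorem \ref{th:main} carries the result over to an online algorithm with decreasing rates. Its Q-table is always the slowest variable. The algorithm targets the MFG if $\rho\ll\beta$, the MFC problem if $\rho\gg\beta$, and the MFCG if $\rho^{glob}\ll\beta\ll\rho^{loc}$. When the interaction is through the cost, $\beta=(M-1)\rho$ gives the game between $M$ teams of equal size.

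Convergence to a true equilibrium is proved for monotone models, and for general models under a stability hypothesis like that of \cite{AFLZ24}. For every MFC problem in our class we prove convergence to the set of critical policies. For general games we identify the limiting dynamics and its rest points, but we do not claim that it converges. We assume smooth coefficients, where \cite{AFLZ24} assume Lipschitz ones, and we do not claim that our rates are optimal.

Several ingredients are known. The algorithm is a natural policy gradient method \cite{K01} with the eligibility trace of \cite{BB01,MT01}. In models of animal choice, \cite{S04} showed that the length of such a trace interpolates between matching and maximizing; see also \cite{BMLCM07}. This is the closest antecedent of \eqref{eq:law} that we know. Games between MFG and MFC are studied in \cite{CDDL23}, where the interpolation is part of the model, and have a static counterpart in \cite{HM85}. Learning an MFG along one trajectory is treated in \cite{ZKBB23,ZCD24}. Model-free methods for MFC include Q-learning on the space of distributions \cite{GGWX21,CLT23} and perturbation of the distribution in a population simulator \cite{MPR26}. Our algorithm needs neither. To our knowledge, the identification of the self-interacting Q-function with that of a coalition, and the resulting convergence theorems, are new.

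\subsection{Structure of the Paper}

Section \ref{sec:model} defines the games and their Q-functions. Section \ref{sec:algos} gives the full algorithm and two simplifications, one with constant rates and one deterministic. Section \ref{sec:conv} analyzes them in the reverse order. Section \ref{sec:ex} contains an explicit example of the transition and the counterexample. Two lemmas are proved in the appendices.

\section{Model and MFCG Formulation}\label{sec:model}

\subsection{Model and Notations}

Let $\X$ and $\A$ be finite state and action spaces. Let $\Delta$ be the simplex on $\X$, $\bd(x)$ the point mass at $x$, and $\Pi$ the set of stationary randomized policies. The cost $f(x,a,\bmu)$ and the kernel $p(x'|x,a,\bmu)$ depend on $K$ distributions $\bmu=(\mu^1,\dots,\mu^K)$. A single distribution written in place of a tuple stands for the tuple with all entries equal to it. We put $|\bmu-\bmu'|=\max_i\|\mu^i-\mu'^i\|_1$. The derivative $D_i$ with respect to $\mu^i$ acts on vectors with zero sum. We write $H$ for the Shannon entropy, and $\softmin_\phi Q$ for the policy with $\pi(a|x)$ proportional to $e^{-\phi Q(x,a)}$.

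The following assumption is in force throughout.

\begin{assumption}\label{as:model}
The functions $f$ and $p$ are $C^3$ in $\bmu$, $p\ge c_{min}>0$, and
\[
\|p(\cdot|x,a,\bmu)-p(\cdot|x,a,\bmu')\|_1\le\sum_iL_i\|\mu^i-\mu'^i\|_1,
\qquad L:=\sum_iL_i<\theta:=|\X|c_{min}.
\]
\end{assumption}

Apart from smoothness, this follows from Assumptions 4.1 and 4.5 of \cite{AFLZ24}. The matrix $P^{\pi,\bmu}(x,x')=\sum_a\pi(a|x)p(x'|x,a,\bmu)$ contracts vectors with zero sum by the factor $1-\theta$. Its invariant law $\Lambda(\pi,\bmu)$ therefore satisfies
\begin{equation}\label{eq:contr}
\|\Lambda(\pi,\bmu)-\Lambda(\pi,\bmu')\|_1\le\sum_i\frac{L_i}{\theta}\|\mu^i-\mu'^i\|_1,
\qquad \ell:=\frac L\theta<1 .
\end{equation}
Let $\nu(\pi)$ be the unique solution of $\nu=\Lambda(\pi,\nu)$.

Fix a discount factor $\gamma\in(0,1]$ and an initial law $\mu_{in}$. For $\gamma<1$, the occupation law is
\[
d(\pi,\bmu)=(1-\gamma)\sum_{t\ge0}\gamma^t\mu_{in}(P^{\pi,\bmu})^t .
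\]
For $\gamma=1$, the ergodic case, we set $d=\Lambda$. In all cases $\Lambda\ge c_{min}$ and $d\ge\gamma c_{min}$.

\subsection{MFCG Definition}

Fix $\kappa\in[0,1]^K$. Consider a coalition which uses a policy $\sigma$ and makes up the fraction $\kappa_i$ of population $i$. All other agents have distribution $\mu$. The distribution $\xi$ of the coalition and the tuple $\bmu=\bmu^\kappa(\sigma,\mu)$ are defined by
\begin{equation}\label{eq:xi}
\xi=\Lambda(\sigma,\bmu),\qquad \mu^i=(1-\kappa_i)\mu+\kappa_i\xi .
\end{equation}
By \eqref{eq:contr} and the implicit function theorem, the solution is unique and $C^3$ in $(\sigma,\mu)$. For $\phi\in[1,\infty]$, the cost of the coalition is
\[
J_\phi(\sigma;\mu)=\sum_xd(\sigma,\bmu)(x)\Big[\sum_a\sigma(a|x)f(x,a,\bmu)-\frac1\phi H(\sigma(x))\Big],
\qquad \bmu=\bmu^\kappa(\sigma,\mu).
\]

\begin{definition}\label{def:eq}
A policy $\pi$ is a $\kappa$-equilibrium for $J_\phi$ if it minimizes $J_\phi(\,\cdot\,;\nu(\pi))$ over $\Pi$. The equilibrium is called exact if $\phi=\infty$.
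\end{definition}

For $K=1$, the values $\kappa=0$ and $\kappa=1$ give the asymptotic MFG and MFC problems. For $K=2$, $\kappa=(0,1)$, $\gamma<1$ and $\phi=\infty$, we recover Definition 2.1 of \cite{AFLZ24}. If $K=1$ and $p$ does not depend on $\bmu$, then $\kappa=1/M$ gives the symmetric Nash equilibria between $M$ equal teams. An equilibrium for $J_\phi$ is optimal for $J_\infty(\,\cdot\,;\nu(\pi))$ up to $\phi^{-1}\log|\A|$.

\subsubsection{The Q-function of a Coalition}

Let $\partial_{x,a}$ be the derivative at $t=0$ when $\sigma(x)$ is replaced by $(1-t)\sigma(x)+t\delta_a$. The distribution $\mu$ stays fixed, while $\xi$ and $d=d(\sigma,\bmu^\kappa(\sigma,\mu))$ vary. Define
\begin{equation}\label{eq:Q}
\Q_\phi(\sigma;\mu)(x,a)=\frac1{d(x)}\Big[\partial_{x,a}J_\infty(\sigma;\mu)-\frac1\phi\sum_{x'}H(\sigma(x'))\,\partial_{x,a}d(x')\Big],
\qquad \Q_\phi(\pi)=\Q_\phi(\pi;\nu(\pi)).
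\end{equation}
This table is centered: $\sum_a\sigma(a|x)\Q_\phi(\sigma;\mu)(x,a)=0$. It is bounded by a constant $R_0$ independent of $\sigma,\mu,\kappa$ and $\phi$. If $\phi<\infty$ and $\sigma$ has full support, then
\begin{equation}\label{eq:grad}
\partial_{x,a}J_\phi(\sigma;\mu)=d(x)\Big[\Q_\phi(\sigma;\mu)(x,a)+\frac1\phi\big(\log\sigma(a|x)+H(\sigma(x))\big)\Big].
\end{equation}
The bracket is centered too. So $\sigma$ is a critical point if and only if $\sigma=\softmin_\phi\Q_\phi(\sigma;\mu)$. Every minimizer has full support, because the entropy has infinite slope at the boundary and $d\ge\gamma c_{min}$. Every $\kappa$-equilibrium for $J_\phi$ thus satisfies
\begin{equation}\label{eq:foc}
\pi=\softmin_\phi\Q_\phi(\pi).
\end{equation}
We call the solutions of \eqref{eq:foc} first-order $\kappa$-equilibria.

\section{Algorithms and Multiscale Learning Rates}\label{sec:algos}

\subsection{Full Algorithm}

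The learner keeps the $K$ distributions used by the environment and one more, $\mu^0$, for her own use. From now on $\bmu$ includes $\mu^0$, on which $f$ and $p$ do not depend. The rates are
\[
\rho^i_n=\frac{r_i}{(1+n)^{\omega_i}},\qquad\beta_n=\frac r{(1+n)^b},\qquad
r_i,r\in(0,1],\quad\omega_i\in(0,1),\quad\omega_0<b<\tfrac12 .
\]
No relation is imposed between $b$ and $\omega_1,\dots,\omega_K$. We set
\begin{equation}\label{eq:kappa}
\kappa_i=\lim_{n\to\infty}\frac{\rho^i_n}{\rho^i_n+\beta_n}=
\begin{cases}1&\text{if }\omega_i<b,\\ r_i/(r_i+r)&\text{if }\omega_i=b,\\ 0&\text{if }\omega_i>b.\end{cases}
\end{equation}
In particular $\kappa_0=1$. The parameter $\phi_n$ is either a constant $\phi\in[1,\infty)$ or the annealed sequence $\log\log(n+16)$. We write $[Q]_R$ for the table truncated to $[-R,R]$, where $R>R_0$. We also fix a smooth compactly supported function $\iota$ with $\iota(t)=1/t$ on $[\gamma c_{min},1]$. Choosing $R$ and $\iota$ requires only an upper bound on $R_0$ and a lower bound on $c_{min}$.

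\begin{algorithm}[H]
\caption{Multiscale Learning with an Eligibility Trace}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Initialization}: $Q_0=z_0=0$ in $\mathbb R^{\X\times\A}$; $\mu^i_0$ and $\hat d_0$ uniform; $S_0=X_0$ arbitrary
\FOR{$n=0,1,2,\dots$}
\STATE \textbf{Act}: draw $A_n\sim\pi_n(X_n)$, where $\pi_n=\softmin_{\phi_n}[Q_n]_R$
\STATE \textbf{Observe} $f_n=f(X_n,A_n,\bmu_n)$ and $X_{n+1}\sim p(\cdot|X_n,A_n,\bmu_n)$
\STATE \textbf{Weight the cost}: $w_n=\mu_{in}(S_n)\,\iota(\mu^0_n(S_n))$ and $c_n=w_n\big(f_n-\phi_n^{-1}H(\pi_n(X_n))\big)$
\STATE \textbf{Update the trace}: $z_{n+1}=(1-\beta_n)z_n+\psi_n$, where
\[\psi_n(x,a)=\one_{\{X_n=x\}}\,\iota(\hat d_n(x))\Big(\frac{\one_{\{A_n=a\}}}{\pi_n(a|x)}-1\Big)\]
\STATE \textbf{Update the table}: $Q_{n+1}=Q_n+\frac1{n+1}(c_nz_{n+1}-Q_n)$
\STATE \textbf{Update the distributions}: $\mu^i_{n+1}=\mu^i_n+\rho^i_n(\bd(X_{n+1})-\mu^i_n)$ for $0\le i\le K$, and $\hat d_{n+1}=\hat d_n+\rho^0_n(w_n\bd(X_n)-\hat d_n)$
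\STATE \textbf{Update the marker}: $S_{n+1}=S_n$ with probability $\gamma$, and $S_{n+1}=X_{n+1}$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

When $\gamma=1$ the marker is dropped and $w_n=1$. The distributions $\mu^1,\dots,\mu^K$ are built from the same trajectory by the same rule. Only their rates tell them apart.

The marker and the weight reproduce the discounted criterion without restarts, in the manner of the followon trace of \cite{SMW16}. Put $Y=(S,X)$, or $Y=X$ if $\gamma=1$. For fixed $(\pi,\bmu)$, the chain $Y$ satisfies a Doeblin condition uniformly in these parameters. Its invariant law, and the centered solutions of its Poisson equations, are therefore smooth functions of its kernel. We write $\bar h(\pi,\bmu)$ for the stationary mean of a function $h$ of $(Y,A,Y',\bmu)$, where $Y'$ is the next state.

For $\gamma<1$, the invariant law of $Y$ is $\Lambda(s)(1-\gamma)\sum_t\gamma^t(P^{\pi,\bmu})^t(s,x)$. Let $w(y,\bmu)$ be the weight in line 5. For every function $\tilde f(x,a,\bmu)$ and every $\gamma$, we get
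\begin{equation}\label{eq:marker}
\overline{w\tilde f}(\pi,\bmu)=\sum_{x,a}d(\pi,\bmu)(x)\pi(a|x)\tilde f(x,a,\bmu)
\qquad\text{whenever }\mu^0=\Lambda(\pi,\bmu).
\end{equation}

\subsection{The Self-interacting Chain with Constant Rates}\label{sec:frozen}

Fix a policy $\pi$ and rates $\rho^0,\dots,\rho^K,\beta\in(0,1]$, and let the distributions evolve as in line 8. Then $Z_t=(Y_t,\bmu_t)$ is a Markov chain. For a cost $h(y,a,\bmu)$, define its value function and its centered Q-function by
\begin{align*}
V^h(Z)&=\E\Big[\sum_{t\ge0}(1-\beta)^th(Y_t,A_t,\bmu_t)\,\Big|\,Z_0=Z\Big],\\
\mathsf A^h(Z,a)&=h(y,a,\bmu)+(1-\beta)\E[V^h(Z_1)\,|\,Z_0=Z,A_0=a]-V^h(Z),\qquad Z=(y,\bmu).
\end{align*}
This is the quantity estimated by a trace with decay rate $\beta$. Its definition involves no coalition and no derivative with respect to a distribution.

\subsection{Idealized Algorithm}

Replacing $c_nz_{n+1}$ by $\Q_{\phi_n}(\pi_n)$ in line 7 gives a deterministic scheme. We allow an error in it. For $0<\eta<1/4$, we call a sequence $(Q_n,\pi_n)$ an \emph{idealized run of order $\eta$} if
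\begin{equation}\label{eq:ideal}
Q_n=\frac1n\sum_{k<n}\Q_{\phi_k}(\pi_k)+O(n^{-\eta}),\qquad \pi_n=\softmin_{\phi_n}Q_n\ \text{ for all large }n.
\end{equation}
For constant $\phi$, the associated ODE is
\begin{equation}\label{eq:ode}
\dot Q=\T(Q):=\Q_\phi(\softmin_\phi Q)-Q .
\end{equation}

\section{Convergence: Multiscale Approach}\label{sec:conv}

\subsection{Convergence of the Idealized Algorithm}

Let $\bar Q_n=\frac1n\sum_{k<n}\Q_{\phi_k}(\pi_k)$. Then $\|\bar Q_n\|_\infty\le R_0$ and, for any $\phi$,
\begin{equation}\label{eq:rec}
\bar Q_{n+1}=\bar Q_n+\frac{\T(\bar Q_n)+\zeta_n}{n+1},\qquad
\zeta_n=\Q_{\phi_n}(\pi_n)-\Q_\phi(\softmin_\phi\bar Q_n).
\end{equation}
The function $H\circ\softmin_1$ has bounded gradient. By \eqref{eq:Q}, $\Q_\phi(\softmin_\phi Q)$ is thus a Lipschitz function of $(\phi Q,1/\phi)$. In particular, $\zeta_n=O(n^{-\eta})$ for an idealized run with $\phi_n=\phi$.

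\begin{theorem}\label{th:general}
Consider an idealized run with $\phi_n=\phi$.
\begin{enumerate}
\item If $\pi_n$ converges, its limit is a first-order $\kappa$-equilibrium.
\item If $\kappa_i=1$ for all $i$, then the social cost $J_\phi(\pi_n)$ converges, and every limit point of $(\pi_n)$ is a critical point of it.
\item Suppose \eqref{eq:ode} has a globally asymptotically stable equilibrium (GASE) $Q^\phi$. Then $Q_n\to Q^\phi$, and any $\kappa$-equilibrium for $J_\phi$ equals $\softmin_\phi Q^\phi$.
\item Let $\alpha$ be an exact $\kappa$-equilibrium which is pure and has a gap: $\Q_\infty(\alpha)(x,a)\ge\delta>0$ for $a\ne\alpha(x)$. Then $\argmin_aQ^\phi(x,a)=\alpha(x)$ for every sufficiently large $\phi$ for which the GASE exists.
\end{enumerate}
\end{theorem}

\begin{proof}
1. If $\pi_n\to\pi$, then \eqref{eq:ideal} gives $Q_n\to\Q_\phi(\pi)$, and \eqref{eq:foc} follows.

2. Here $J_\phi$ does not depend on $\mu$. Let $\Phi(Q)=J_\phi(\sigma)$ with $\sigma=\softmin_\phi Q$. We have $\partial\Phi/\partial Q(x,a)=-\phi\sigma(a|x)\partial_{x,a}J_\phi$. The bracket in \eqref{eq:grad} is $\T(Q)(x,a)$ minus its mean under $\sigma(x)$. Hence
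\[
\nabla\Phi\cdot\T=-\Gamma,\qquad\Gamma(Q):=\phi\sum_xd(x)\operatorname{Var}_{\sigma(x)}\big(\T(Q)(x,\cdot)\big).
\]
By \eqref{eq:rec}, $\Phi(\bar Q_{n+1})=\Phi(\bar Q_n)-\Gamma(\bar Q_n)/(n+1)+O(n^{-1-\eta})$. So $\Phi(\bar Q_n)$ converges and $\sum_n\Gamma(\bar Q_n)/n<\infty$. The increments of $\Gamma(\bar Q_n)$ are $O(1/n)$, which forces $\Gamma(\bar Q_n)\to0$. Finally, $\Gamma(Q)=0$ implies \eqref{eq:foc} for $\softmin_\phi Q$.

3. A bounded sequence satisfying \eqref{eq:rec}, with $\T$ Lipschitz and $\zeta_n\to0$, converges to the GASE of $\T$ \cite[Chapter 2]{B08}. If $\pi$ is a $\kappa$-equilibrium, then $\Q_\phi(\pi)$ is a zero of $\T$ by \eqref{eq:foc}. It therefore equals $Q^\phi$.

4. We have $\Q_\infty(\alpha)(x,\alpha(x))=0$. On the ball $\|Q-\Q_\infty(\alpha)\|_\infty\le\delta/3$, the policy $\softmin_\phi Q$ thus tends uniformly to $\alpha$ as $\phi\to\infty$. For large $\phi$, the map $Q\mapsto\Q_\phi(\softmin_\phi Q)$ sends this ball into itself. By Brouwer's theorem, the ball contains a zero of $\T$, which must be $Q^\phi$.
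\end{proof}

Under a Lasry--Lions condition, stability need not be assumed.

\begin{assumption}\label{as:mono}
The cost is $f(x,a,\bmu)=f_0(x,a)+\sum_{i=1}^Kg_i(x,\mu^i)$, where $\langle\mu-\mu',g_i(\cdot,\mu)-g_i(\cdot,\mu')\rangle\ge0$ for all $\mu,\mu'\in\Delta$. If $\kappa_i>0$, each function $g_i(x,\cdot)$ is also convex.
\end{assumption}

Set
\[
\varepsilon=(1-\gamma)\|Df\|_{C^2}+\|Dp\|_{C^2},
\]
where $D$ is the derivative in $\bmu$. This number is zero for ergodic problems with interaction through the cost, however strong the interaction is.

Let $p^\circ$ be the kernel $p$ evaluated at one fixed tuple, and let $d^\sigma$ be the occupation law of $\sigma$ under $p^\circ$. For tables $v$ and $G$, put
\[
[v,G]_\sigma=\sum_{x,a}d^\sigma(x)v(x,a)G(x,a),\qquad
\mathcal K(\sigma,\sigma')=\sum_xd^\sigma(x)\,\mathrm{KL}(\sigma(x)\|\sigma'(x)).
\]
Let $\Pi_\phi=\{\softmin_\phi Q:\|Q\|_\infty\le R_0\}$. Relative entropy was used as a Lyapunov function for monotone MFG in \cite{P22}. We need the following version of that argument.

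\begin{lemma}\label{lem:mono}
Suppose Assumption \ref{as:mono} holds. There is a constant $C_0$, depending only on $|\X|,|\A|,K,c_{min},\ell$, a lower bound on $\gamma$ and a bound on the $C^3$ norms of $f$ and $p$, with the following property. Let $C_0\phi\varepsilon\le1$. Let $\Q(\sigma)$ denote either $\Q_\phi(\sigma)$, or $\Q_\phi(\sigma;\mu)$ with $\mu$ fixed. If $\pi^*=\softmin_\phi\Q(\pi^*)$, then
\begin{equation}\label{eq:key}
\big[\pi^*-\sigma,\ \Q(\sigma)+\phi^{-1}\log\sigma\big]_{\pi^*}\le-\phi^{-1}\mathcal K(\pi^*,\sigma)\qquad\text{for all }\sigma\in\Pi_\phi .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:mono}.
\end{proof}

\begin{theorem}\label{th:mono}
Suppose Assumption \ref{as:mono} holds, and consider an idealized run of order $\eta$.
\begin{enumerate}
\item If $\phi_n=\phi$ and $C_0\phi\varepsilon\le1$, there is a unique $\kappa$-equilibrium $\pi^*$ for $J_\phi$, and $\pi_n-\pi^*=O(n^{-\eta})$.
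\item If $\varepsilon=0$ and $\phi_n$ is annealed, every limit point of $(\pi_n)$ is an exact $\kappa$-equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Brouwer's theorem gives a solution $\pi^*$ of \eqref{eq:foc}. The left side of \eqref{eq:key} vanishes when $\sigma$ is a fixed point too. So the fixed point is unique for both choices of $\Q$. Take the second choice, with $\mu=\nu(\pi^*)$. Any minimizer of $J_\phi(\,\cdot\,;\mu)$ is then a fixed point, and hence equals $\pi^*$. Thus $\pi^*$ is the unique $\kappa$-equilibrium.

Let $\mathcal L(Q)=\phi^{-1}\mathcal K(\pi^*,\sigma)$ with $\sigma=\softmin_\phi Q$. Its gradient has entries $d^{\pi^*}(x)(\pi^*-\sigma)(a|x)$, and its Hessian is bounded by $C\phi$. Since $-Q$ and $\phi^{-1}\log\sigma$ differ by a function of $x$, inequality \eqref{eq:key} reads $\nabla\mathcal L\cdot\T\le-\mathcal L$. Pinsker's inequality gives $|\nabla\mathcal L|^2+|\sigma-\pi^*|^2\le C\phi\mathcal L$. From \eqref{eq:rec} and Young's inequality we obtain
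\begin{equation}\label{eq:lyap}
\mathcal L(\bar Q_{n+1})\le\Big(1-\frac1{2(n+1)}\Big)\mathcal L(\bar Q_n)+\frac{C\phi}{n+1}\Big(|\zeta_n|^2+\frac1{n+1}\Big),
\end{equation}
with $C$ independent of $\phi$. As $2\eta<1/2$, this yields $\mathcal L(\bar Q_n)=O(n^{-2\eta})$.

2. For large $N$, apply \eqref{eq:lyap} with $\phi=\phi_N$ on the interval $N/\log N\le n\le N$. There $\phi_N-\phi_n$, and hence $\zeta_n$, is $O(\phi_N/\log N)$. Also $\mathcal L(\bar Q_n)\le2R_0+\log|\A|$. It follows that $\mathcal L(\bar Q_N)=O((\log N)^{-1/2})$, so $\phi_N\mathcal L(\bar Q_N)\to0$. The distance from $\pi_N$ to the equilibrium for $J_{\phi_N}$ therefore tends to zero. At that equilibrium, the continuous function $\pi\mapsto J_\infty(\pi;\nu(\pi))-\min_\sigma J_\infty(\sigma;\nu(\pi))$ is at most $\phi_N^{-1}\log|\A|$. So it vanishes at every limit point.
\end{proof}

\subsection{The Q-function of the Self-interacting Chain}

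We use a standard averaging estimate. It covers both constant and varying parameters. Let $\F_k$ be the history up to and including $Y_k$.

\begin{lemma}\label{lem:avg}
Suppose that, given $\F_k$, the transition $T_k=(Y_k,A_k,Y_{k+1})$ is generated with $\F_k$-measurable parameters $(\pi_k,\bmu_k)$. Let $G_k$ be uniformly bounded, $\F_k$-measurable functions of a transition. Put $\varkappa_k=|\pi_{k+1}-\pi_k|+|\bmu_{k+1}-\bmu_k|+\|G_{k+1}-G_k\|_\infty$. For deterministic $a_k\ge0$ and $q\ge2$,
\[
\Big\|\sum_{k<n}a_k\big(G_k(T_k)-\bar G_k(\pi_k,\bmu_k)\big)\Big\|_{L^q}
\le C_q\Big[\Big(\sum_{k<n}a_k^2\Big)^{1/2}+\sum_{0<k<n}|a_k-a_{k-1}|+\sum_{k<n}a_k\|\varkappa_k\|_{L^q}\Big].
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:avg}.
\end{proof}

In the rest of this subsection we work with the chain of Section \ref{sec:frozen}. We write $\nu=\nu(\pi)$ and $\bar\rho=\max(\beta,\rho^0,\dots,\rho^K)$. \emph{All constants are independent of $\pi$ and of the rates.}

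\begin{lemma}\label{lem:track}
For every $\lambda>1$ there is $C_\lambda$ such that, for every initial state and every $t$,
\[\E|\bmu_t-\nu|\le\lambda|\bmu_0-\nu|+C_\lambda\sqrt{\bar\rho}.\]
\end{lemma}

\begin{proof}
Put $a^i_k=\rho^i(1-\rho^i)^{t-1-k}$ and $\Lambda_k=\Lambda(\pi,\bmu_k)$. Then
\[
\mu^i_t-\nu=(1-\rho^i)^t(\mu^i_0-\nu)+\sum_{k<t}a^i_k(\Lambda_k-\nu)+\sum_{k<t}a^i_k(\bd(X_{k+1})-\Lambda_k).
\]
By Lemma \ref{lem:avg}, the last sum has $L^q$ norm at most $C_q\sqrt{\bar\rho}$. Let $e_t$ be the maximum over $i$ of the $L^q$ norm of $\|\mu^i_t-\nu\|_1$. By \eqref{eq:contr},
\[
e_t\le\max_i\Big\{(1-\rho^i)^te_0+\ell\sum_{k<t}a^i_ke_k\Big\}+C_q\sqrt{\bar\rho}.
\]
Induction gives $e_t\le e_0+C_q\sqrt{\bar\rho}/(1-\ell)$. Since $\E|\bmu_t-\nu|\le(K+1)^{1/q}e_t$, it suffices to take $q$ large.
\end{proof}

The value function has size $1/\beta$, and the chain remembers its past for $1/\min_i\rho^i$ steps. Even so, changing one transition has a bounded total effect. A disagreement between two coupled copies causes, over the whole future, at most $1-\theta+L<1$ further disagreements on average, whatever the rates. To state this, let
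\[
\mathsf d(Z,Z')=\one_{\{y\ne y'\}}+\sum_i\frac{\|\mu^i-\mu'^i\|_1}{\rho^i}.
\]
Two possible successors of the same state are at distance at most $2K+3$.

\begin{proposition}\label{prop:couple}
For every $C^1$ cost $h$,
\begin{equation}\label{eq:lip}
|V^h(Z)-V^h(Z')|\le C\|h\|_{C^1}\,\mathsf d(Z,Z').
\end{equation}
If $h$ is $C^2$, depends only on $\bmu$, and satisfies $Dh(\nu)=0$, then
\begin{equation}\label{eq:lip2}
|V^h(Z)-V^h(Z')|\le C\|h\|_{C^2}\big(|\bmu-\nu|+|\bmu'-\nu|+\sqrt{\bar\rho}\big)\,\mathsf d(Z,Z').
\end{equation}
\end{proposition}

\begin{proof}
After averaging under $\pi$, we may assume that $h$ does not depend on the action. Run two copies from $Z$ and $Z'$. At each step, use a maximal coupling for the next states and the same coin for the markers. Each copy is Markov in the joint filtration $(\mathcal G_t)$. Put $N_t=\one_{\{X_t\ne X'_t\}}$, $\Delta^i_t=\|\mu^i_t-\mu'^i_t\|_1$ and $\mathsf d=\mathsf d(Z,Z')$. Assumption \ref{as:model} and line 8 give
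\begin{equation}\label{eq:branch}
\E[N_{t+1}|\mathcal G_t]\le(1-\theta)N_t+\frac12\sum_iL_i\Delta^i_t,\qquad
\Delta^i_t\le(1-\rho^i)^t\Delta^i_0+2\sum_{k=1}^t\rho^i(1-\rho^i)^{t-k}N_k .
\end{equation}
Choose $\lambda>1$ with $\lambda^2(1-\theta+L)<1$. Let $W_t$ be a bounded positive adapted process such that
\begin{equation}\label{eq:weight}
W_{t+1}\le\lambda W_t,\qquad\E[W_t|\mathcal G_k]\le\lambda W_k\quad\text{for all }k\le t.
\end{equation}
Put $\Sigma_T=\sum_{t\le T}\E[W_tN_t]$. The second inequality in \eqref{eq:branch} gives
\[
\sum_{t\le T}\E[W_t\Delta^i_t]\le\lambda W_0\mathsf d+2\lambda\Sigma_T .
\]
The first then gives $\Sigma_T\le CW_0\mathsf d+\lambda^2(1-\theta+L)\Sigma_T$. Letting $T\to\infty$, we get
\begin{equation}\label{eq:total}
\sum_{t\ge0}\E\Big[W_t\Big(N_t+\sum_i\Delta^i_t\Big)\Big]\le CW_0\,\mathsf d .
\end{equation}

Take first $W_t=1$. If $\gamma<1$, then $\PP(S_{t+1}\ne S'_{t+1})=\gamma\PP(S_t\ne S'_t)+(1-\gamma)\E N_{t+1}$. Hence $\sum_t\PP(Y_t\ne Y'_t)\le C\mathsf d$ in all cases, and \eqref{eq:lip} follows.

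Next take $W_t=|\bmu_t-\nu|+|\bmu'_t-\nu|+B\sqrt{\bar\rho}$. We have $W_{t+1}\le W_t+4\bar\rho$. Together with Lemma \ref{lem:track}, this proves \eqref{eq:weight} once $(\lambda-1)B\ge\max(4,2C_\lambda)$. If $Dh(\nu)=0$, then $|h(\bmu_t)-h(\bmu'_t)|\le C\|h\|_{C^2}W_t\sum_i\Delta^i_t$. So \eqref{eq:total} gives \eqref{eq:lip2}.
\end{proof}

We can now prove the rule \eqref{eq:law}.

\begin{theorem}\label{th:law}
Let $\pi\in\Pi$, let $\rho^0,\dots,\rho^K,\beta\in(0,1]$ be arbitrary, and set $\kappa_i=\rho^i/(\rho^i+\beta)$. For every $C^2$ cost $h$ there is a function $\mathsf a(y,a)$ such that
\begin{equation}\label{eq:main1}
|\mathsf A^h((y,\bmu),a)-\mathsf a(y,a)|\le C\|h\|_{C^2}\big(|\bmu-\nu|+\sqrt{\bar\rho}\big)
\end{equation}
and, when $Y$ has its invariant law for the parameters $(\pi,\nu)$,
\begin{equation}\label{eq:main2}
\E\big[\one_{\{X=x\}}\mathsf a(Y,a)\big]=\partial_{x,a}\,\bar h\big(\sigma,\bmu^\kappa(\sigma,\nu)\big)\Big|_{\sigma=\pi}.
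\end{equation}
The function $\mathsf a$ depends on the rates only through $\kappa$. It is linear in $h$, and it is bounded and Lipschitz in $(\pi,\kappa)$ with constant $C\|h\|_{C^2}$. In particular, if $\gamma=1$,
\[
\big|\mathsf A^f((x,\bmu),a)-\Q_\infty(\pi)(x,a)\big|\le C\big(|\bmu-\nu|+\sqrt{\bar\rho}\big).
\]
\end{theorem}

\begin{proof}
We may assume $\|h\|_{C^2}\le1$.

\emph{Step 1: construction of $\mathsf a$.} All derivatives in this step are taken at $(\pi,\nu)$. By \eqref{eq:contr}, the operator $\mathcal N=\sum_i\kappa_iD_i\Lambda$ has norm at most $\ell$ on vectors with zero sum. Define the linear forms
\[
\tau=\Big(\sum_i\kappa_iD_i\bar h\Big)\circ(I-\mathcal N)^{-1},\qquad E_i=D_i\bar h+\tau\circ D_i\Lambda .
\]
We identify them with functions on $\X$ having zero sum. They are bounded, and $\tau=\sum_i\kappa_iE_i$. Put $F(\bmu)=\bar h(\pi,\bmu)+\langle\tau,\Lambda(\pi,\bmu)\rangle$, so that $D_iF(\nu)=E_i$. For each fixed $\bmu$, let $u(\cdot,\bmu)$ be the centered solution of
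\begin{equation}\label{eq:poisson}
u(y,\bmu)+F(\bmu)=\E_{\pi,\bmu}\big[h(y,A,\bmu)+\tau(X')+u(Y',\bmu)\,\big|\,Y=y\big].
\end{equation}
The functions $u$ and $F$ are bounded in $C^2$. Define
\[
\mathsf a(y,a)=h(y,a,\nu)+\E_{\nu}\big[\tau(X')+u(Y',\nu)\,\big|\,Y=y,A=a\big]-u(y,\nu)-F(\nu).
\]
This function has the stated dependence on $(h,\pi,\kappa)$, and its mean under $\pi(x)$ is zero.

\emph{Step 2: proof of \eqref{eq:main2}.} Differentiate \eqref{eq:poisson} with respect to the policy in the direction defining $\partial_{x,a}$, keeping $\tau$ and $\bmu=\nu$ fixed. Denote this partial derivative by a dot. Integration against the invariant law removes $\dot u$ and gives
\[
\E[\one_{\{X=x\}}\mathsf a(Y,a)]=\dot{\bar h}+\langle\tau,\dot\Lambda\rangle .
\]
Differentiating \eqref{eq:xi} gives $\partial_{x,a}\xi=(I-\mathcal N)^{-1}\dot\Lambda$. The right side above is therefore $\dot{\bar h}+\sum_i\kappa_iD_i\bar h\,[\partial_{x,a}\xi]$. By the chain rule, this is the right side of \eqref{eq:main2}.

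\emph{Step 3: proof of \eqref{eq:main1}.} Consider the trial value function
\[
\tilde V(y,\bmu)=u(y,\bmu)+\sum_i\frac{\langle E_i,\mu^i\rangle}{\rho^i+\beta}.
\]
Let $Z_1=(Y',\bmu_1)$ be a successor of $Z=(y,\bmu)$, so that $\mu^i_1=(1-\rho^i)\mu^i+\rho^i\bd(X')$. Then
\[
\frac{(1-\beta)\langle E_i,\mu^i_1\rangle-\langle E_i,\mu^i\rangle}{\rho^i+\beta}
=(1-\beta)\kappa_iE_i(X')-(1-\beta\kappa_i)\langle E_i,\mu^i\rangle .
\]
Summing over $i$, and using the $C^2$ bound on $u$, we obtain
\begin{equation}\label{eq:td}
h+(1-\beta)\tilde V(Z_1)-\tilde V(Z)=h+\tau(X')+u(Y',\bmu)-u(y,\bmu)-\sum_i\langle E_i,\mu^i\rangle+O(\bar\rho).
\end{equation}
The remainder is $O(\bar\rho)$ in $C^1$ as a function of $\bmu$. Let $\chi(Z)$ be the conditional expectation of \eqref{eq:td} given $Z$. By \eqref{eq:poisson},
\[
\chi=\chi_0+\chi_1,\qquad\chi_0(\bmu)=F(\bmu)-\sum_i\langle E_i,\mu^i\rangle,\qquad D\chi_0(\nu)=0,\qquad\|\chi_1\|_{C^1}\le C\bar\rho .
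\]
The Bellman equation gives $V^h=\tilde V+V^{\chi_0}+V^{\chi_1}$. By Proposition \ref{prop:couple}, the oscillation of $V^{\chi_0}+V^{\chi_1}$ over the successors of $Z$ is at most $C(|\bmu-\nu|+\sqrt{\bar\rho})$. Up to this error, $\mathsf A^h(Z,a)$ is the expectation of \eqref{eq:td} given $(Z,a)$, minus its expectation given $Z$. That difference is $\mathsf a(y,a)+O(|\bmu-\nu|+\bar\rho)$.

The last assertion of the theorem follows from \eqref{eq:Q}, because $Y=X$ and $d=\nu$ when $\gamma=1$.
\end{proof}

\begin{remark}
Equation \eqref{eq:poisson} is an ordinary policy evaluation equation with a toll $\tau(X')$ added to the cost. For $\gamma=1$ and $h=f$, differentiating it in $\mu^i$ gives
\[
\tau=\sum_i\kappa_i\sum_{x,a}\nu(x)\pi(a|x)\Big[D_if(x,a,\nu)+\sum_{x'}D_ip(x'|x,a,\nu)\big(\tau(x')+u(x',\nu)\big)\Big].
\]
The toll sums the effect of a visit over all states and actions. The Bellman equation of \cite{AFLZ24} counts the change of the local distribution only at the pair where the deviation is made.
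\end{remark}

\subsection{Convergence of the Full Algorithm}

Let
\[
\eta^*=\min\Big\{\tfrac12-b,\ \min_{i}\tfrac{\omega_i}2,\ \min_i(1-\omega_i),\ \min_{i:\,\omega_i\ne b}|\omega_i-b|\Big\}.
\]
Since $\omega_0<b$, we have $0<\eta^*<b/2<1/4$. For an MFCG, the choice $\omega_0=\omega_{loc}=1/4$, $b=3/8$, $\omega_{glob}=1/2$ gives $\eta^*=1/8$.

\begin{theorem}\label{th:main}
Let $\kappa$ be given by \eqref{eq:kappa}, and let $0<\eta<\eta^*$. Almost surely, the sequence $(Q_n,\pi_n)$ of Algorithm \ref{algo} is an idealized run of order $\eta$, and $|\bmu_n-\nu(\pi_n)|=O(n^{-\eta})$. Consequently, Theorems \ref{th:general} and \ref{th:mono} apply to Algorithm \ref{algo} almost surely.
\end{theorem}

\begin{proof}
We write $U_n=\OO(n^t)$ if $\|U_n\|_{L^q}\le C_{q,\epsilon}(1+n)^{t+\epsilon}$ for all $q<\infty$ and $\epsilon>0$. These bounds multiply, by H\"older's inequality. By Borel--Cantelli, they imply $U_n=O(n^{t+\epsilon})$ almost surely.

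For any of the sequences $\rho_n=\rho^i_n$ or $\beta_n$, put $a_{k,n}=\rho_k\prod_{k<j<n}(1-\rho_j)$. For every real $t$,
\begin{equation}\label{eq:weights}
\sum_{k<n}a_{k,n}(1+k)^t\sim n^t,\qquad a_{k,n}\le\rho_k,\qquad|a_{k,n}-a_{k-1,n}|\le C\rho_ka_{k,n}.
\end{equation}
The first relation holds because the total weight tends to one, while the weight of the indices $k\le(1-\epsilon)n$ decays faster than any power of $n$.

\emph{Step 1: rough bounds.} The $\psi_n$ are martingale differences, and $|\psi_n|\le Ce^{2R\phi_n}=\OO(1)$. Burkholder's inequality and \eqref{eq:weights} give $z_n=\OO(n^{b/2})$. Since $Q_n=\frac1n\sum_{k<n}c_kz_{k+1}$ and $c_k$ is bounded, $Q_{n+1}-Q_n=\OO(n^{b/2-1})$. Define
\[
h_n(y,a,\bmu)=w(y,\bmu)\big(f(x,a,\bmu)-\phi_n^{-1}H(\pi_n(x))\big),
\]
so that $c_n=h_n(Y_n,A_n,\bmu_n)$. These costs are bounded in $C^2$, and
\begin{equation}\label{eq:slow}
|\pi_{n+1}-\pi_n|+\|h_{n+1}-h_n\|_{C^2}=\OO(n^{b/2-1}).
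\end{equation}

\emph{Step 2: the trace estimates the self-interacting Q-function.} Let $V_n$ and $\mathsf A_n$ be the functions of Section \ref{sec:frozen} for the policy $\pi_n$, the rates $\rho^i_n,\beta_n$ and the cost $h_n$. Let $\mathcal B_n$ be the corresponding Bellman operator, so that $V_n=\mathcal B_nV_n$. We have $\|V_n\|_\infty\le C/\beta_n$ and
\[
\|V_{n+1}-V_n\|_\infty\le\beta_{n+1}^{-1}\|\mathcal B_{n+1}V_n-\mathcal B_nV_n\|_\infty .
\]
We bound the last norm by changing one parameter at a time. By \eqref{eq:lip}, $V_n$ has bounded oscillation over the successors of a state. So changing the policy and the cost contributes $\OO(n^{b/2-1})$. Changing $\rho^i$ contributes at most $C|\rho^i_{n+1}-\rho^i_n|/\rho^i_n=O(1/n)$, again by \eqref{eq:lip}. Changing $\beta$ contributes $O(1/n)$. With $U_n=(1-\beta_n)V_n$, we conclude that $\|U_{n+1}-U_n\|_\infty=\OO(n^{3b/2-1})$.

Put $Z_n=(Y_n,\bmu_n)$ and $M_n=c_n+U_n(Z_{n+1})-V_n(Z_n)$. This is a martingale difference, and it is bounded by \eqref{eq:lip}. The table $B_n=\E[z_{n+1}M_n|\F_n]=\E[\psi_nM_n|\F_n]$ is bounded too, since
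\begin{equation}\label{eq:B}
B_n(x,a)=\one_{\{X_n=x\}}\,\iota(\hat d_n(x))\,\mathsf A_n(Z_n,a).
\end{equation}
The recursion for the trace gives the identity
\begin{align*}
c_kz_{k+1}-B_k={}&(z_{k+1}M_k-B_k)+\psi_kV_k(Z_k)\\
&+\big(z_kU_k(Z_k)-z_{k+1}U_{k+1}(Z_{k+1})\big)+z_{k+1}(U_{k+1}-U_k)(Z_{k+1}).
\end{align*}
The first two terms are martingale differences, and the third telescopes. Summed over $k<n$, the four terms are respectively $\OO(n^{(1+b)/2})$, $\OO(n^{1/2+b})$, $\OO(n^{3b/2})$ and $\OO(n^{2b})$. As $b<1/2$,
\begin{equation}\label{eq:Qtilde}
Q_n=\tilde Q_n+\OO(n^{b-1/2}),\qquad\tilde Q_n:=\frac1n\sum_{k<n}B_k .
\end{equation}

\emph{Step 3: the distributions follow the policy.} Let $\tilde\nu_n=\nu(\softmin_{\phi_n}[\tilde Q_n]_R)$, with $\tilde Q_0=0$. Since $B_k$ is bounded, $\tilde\nu_{n+1}-\tilde\nu_n=\OO(n^{-1})$. By \eqref{eq:Qtilde}, $\tilde\nu_n-\nu(\pi_n)=\OO(n^{-\eta^*})$. Write $\Lambda_k=\Lambda(\pi_k,\bmu_k)$. Up to an initial term which decays faster than any power of $n$,
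\[
\mu^i_n-\tilde\nu_n=\sum_{k<n}a^i_{k,n}\Big[(\Lambda_k-\tilde\nu_k)+(\bd(X_{k+1})-\Lambda_k)-\frac{\tilde\nu_{k+1}-\tilde\nu_k}{\rho^i_k}\Big].
\]
By Lemma \ref{lem:avg}, \eqref{eq:weights} and \eqref{eq:slow}, the second term in the bracket contributes $\OO(n^{-\eta^*})$. The third contributes $\OO(n^{\omega_i-1})$. Let $e_n$ be the maximum over $i$ of the $L^q$ norm of $\|\mu^i_n-\tilde\nu_n\|_1$. For $0<\eta'<\eta^*$, inequality \eqref{eq:contr} gives
\[
e_n\le\ell\max_i\sum_{k<n}a^i_{k,n}e_k+C(1+n)^{-\eta'}.
\]
Fix $\ell'\in(\ell,1)$. By \eqref{eq:weights}, $\ell\sum_{k<n}a^i_{k,n}(1+k)^{-\eta'}\le\ell'(1+n)^{-\eta'}$ for large $n$. Induction then gives $e_n\le C'(1+n)^{-\eta'}$. This proves the first estimate in
\begin{equation}\label{eq:follow}
|\bmu_n-\nu(\pi_n)|=\OO(n^{-\eta^*}),\qquad\hat d_n-d_n=\OO(n^{-\eta^*}),\qquad d_n:=d(\pi_n,\nu(\pi_n)).
\end{equation}
By this estimate and \eqref{eq:marker}, the stationary mean of $w\bd(X)$ at $(\pi_k,\bmu_k)$ is $d_k+\OO(k^{-\eta^*})$. The second estimate follows from the same decomposition, with $\nu(\cdot)$ replaced by $d(\cdot,\nu(\cdot))$. No induction is needed for it.

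\emph{Step 4: identification of the limit.} The ratio $\rho^i_k/(\rho^i_k+\beta_k)$ differs from $\kappa_i$ by $O(k^{-\eta^*})$. Let $\mathsf a_k$ be the function constructed in Theorem \ref{th:law} from $(h_k,\pi_k,\kappa)$. That construction and \eqref{eq:main2} are valid for all $\kappa\in[0,1]^{K+1}$. Fix $(x,a)$ and put $G_k(Y)=\one_{\{X=x\}}\mathsf a_k(Y,a)/d_k(x)$. By \eqref{eq:main1}, \eqref{eq:B} and \eqref{eq:follow},
\[
B_k(x,a)=G_k(Y_k)+\OO(k^{-\eta^*}).
\]
The increments of $G_k$ satisfy the bound in \eqref{eq:slow}. Lemma \ref{lem:avg} with $a_k=1/n$, followed by \eqref{eq:follow}, gives
\[
\tilde Q_n(x,a)=\frac1n\sum_{k<n}\bar G_k(\pi_k,\nu(\pi_k))+\OO(n^{-\eta^*}).
\]
Since $\kappa_0=1$, the tuple $\bmu=\bmu^\kappa(\sigma,\nu(\pi_k))$ satisfies $\mu^0=\Lambda(\sigma,\bmu)$ for every $\sigma$. By \eqref{eq:marker},
\[
\bar h_k(\sigma,\bmu)=J_\infty(\sigma;\nu(\pi_k))-\phi_k^{-1}\sum_{x'}H(\pi_k(x'))\,d(\sigma,\bmu)(x').
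\]
Comparing \eqref{eq:main2} with \eqref{eq:Q}, we find $\bar G_k(\pi_k,\nu(\pi_k))=\Q_{\phi_k}(\pi_k)(x,a)$. With \eqref{eq:Qtilde}, this proves the first part of \eqref{eq:ideal} almost surely. It implies $\limsup_n\|Q_n\|_\infty\le R_0<R$, so the truncation is eventually inactive.
\end{proof}

\section{Illustrations}\label{sec:ex}

In both examples $\X=\A=\{0,1\}$.

\subsection{The Transition in a Congestion Model}

Let $K=1$, $\gamma=1$, and $p(x'|x,a)=0.9$ if $x'=a$. Let $f(1,a,\mu)=\mu(1)$ and $f(0,a,\mu)=4/5$. Then Assumption \ref{as:mono} holds and $\varepsilon=0$. A coalition can achieve any $\xi(1)\in[0.1,0.9]$, at the cost
\[
J_\infty=\xi(1)\big[(1-\kappa)\mu(1)+\kappa\xi(1)\big]+\tfrac45(1-\xi(1)).
\]
The derivative in $\xi(1)$ at $\xi=\mu$ is $(1+\kappa)\mu(1)-4/5$. It is negative at $\mu(1)=0.1$ and positive at $\mu(1)=0.9$, so it vanishes at every equilibrium. By Theorem \ref{th:main}, the annealed algorithm satisfies
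\[
\mu^1_n(1)\longrightarrow\frac{4}{5(1+\kappa)}\qquad\text{almost surely}.
\]
As $\lim\rho^1_n/\beta_n$ goes from $0$ to $\infty$, this limit moves continuously from the MFG value $4/5$ to the MFC value $2/5$.

\subsection{A Counterexample for One Population per State-Action Pair}

Take a global distribution $\mu$ and a local one $\tilde\mu$, with $\kappa=(0,1)$. Let $\gamma\in(0,1)$, let $\mu_{in}$ be uniform, and set
\[
p(x'|x,a)=0.55\ \text{ if }x'=a,\qquad f(x,a,\mu,\tilde\mu)=100\,\tilde\mu(1)-7a .
\]
In the algorithm of \cite{AFLZ24}, the local population attached to $(x,a)$ plays $a$ at $x$ and $\softmin_\phi Q$ elsewhere. Call its invariant law $\xi^{(x,a)}_Q$. The table follows the ODE $\dot Q=\mathcal B(Q)-Q$, where
\[
\mathcal B(Q)(x,a)=100\,\xi^{(x,a)}_Q(1)-7a+\gamma\sum_{x'}p(x'|x,a)\min_{a'}Q(x',a').
\]
Theorem 4.16 of that paper states that, for large $\phi$, the greedy policy of the limiting table solves the MFCG.

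\begin{theorem}\label{th:counter}
For every $\gamma\in(0,1)$, this model has the following properties.
\begin{enumerate}
\item The unique MFCG solution is to always play $0$. Always playing $1$ is the unique policy of maximal cost.
\item For all large $\phi$, the hypotheses of \cite[Theorem 4.16]{AFLZ24} hold, and the greedy policy of the limiting table always plays $1$.
\item In Algorithm \ref{algo}, with annealed $\phi_n$ and $\omega_{loc}<b<\omega_{glob}$, the policy converges almost surely to the solution.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Put $v_x=\sigma(1|x)$ and $s=(v_1-v_0)/10\in[-0.1,0.1]$. Then
\[
\xi(1)=0.45+0.1\sum_x\xi(x)v_x,\qquad d(1)=\frac{1-\gamma}2+\gamma\Big(0.45+0.1\sum_xd(x)v_x\Big).
\]
All entries of $\xi$ and $d$ lie in $[0.45,0.55]$. The cost is $J_\infty=100\,\xi(1)-7\sum_xd(x)v_x$. Differentiating gives
\begin{equation}\label{eq:ex}
\frac{\partial\xi(1)}{\partial v_x}=\frac{0.1\,\xi(x)}{1-s}\in(0,0.0612),\qquad
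\frac{\partial J_\infty}{\partial v_x}=\frac{10\,\xi(x)}{1-s}-\frac{7\,d(x)}{1-\gamma s}\ge\frac{4.5-3.85\times1.1}{1.1}>0.24 .
\end{equation}
Here we used $(1-s)/(1-\gamma s)\le1.1$. So the cost is strictly increasing in $v_0$ and in $v_1$.

2. At $(v_0,v_1)=(0,0),(0,1),(1,0),(1,1)$, the mass $\xi(1)$ equals $0.45$, $0.5$, $0.5$, $0.55$. By monotonicity, $\xi^{(x,0)}_Q(1)\in[0.45,0.5]$ and $\xi^{(x,1)}_Q(1)\in[0.5,0.55]$. Thus $|\mathcal B(Q)(1,a)-\mathcal B(Q)(0,a)|\le5$ for all $Q$. If $\max_a|Q(1,a)-Q(0,a)|\le5.1$, then \eqref{eq:ex} gives
\[
\mathcal B(Q)(x,1)-\mathcal B(Q)(x,0)\le6.12-7+0.51=-0.37 .
\]
Every solution of the ODE therefore enters, and then stays in, the closed convex set
\[
\mathcal R=\Big\{Q:\ \max_a|Q(1,a)-Q(0,a)|\le5.1,\quad\max_x\big(Q(x,1)-Q(x,0)\big)\le-\tfrac13\Big\}.
\]
Moreover, $\mathcal B$ maps $\mathcal R$ into its interior. On $\mathcal R$, each probability $(\softmin_\phi Q)(1|x)$ has Lipschitz constant at most $2\phi e^{-\phi/3}$ for the supremum norm. So $\mathcal B$ has Lipschitz constant at most $\gamma+13\phi e^{-\phi/3}$, which is less than one for large $\phi$. Its fixed point in $\mathcal R$ is then a GASE. Its greedy action is $1$ in both states, with a gap of at least $1/3$.

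This table does not depend on $\mu$. The ODE for the global distribution is thus the forward equation of a fixed ergodic chain, and it has a GASE. The cost is Lipschitz, and the kernel is positive and independent of the distributions. By part 1, the solution is unique and pure. These are all the hypotheses that the cited theorem places on the model.

3. By \eqref{eq:Q} and \eqref{eq:ex}, $\Q_\infty(\pi)(x,1)-\Q_\infty(\pi)(x,0)>0.24$ for all $\pi$ and $x$. Also $\Q_{\phi_n}\to\Q_\infty$ uniformly. Theorem \ref{th:main} gives $\liminf_n(Q_n(x,1)-Q_n(x,0))\ge0.24$, so $\pi_n(0|x)\to1$.
\end{proof}

The step that fails in \cite{AFLZ24} is the identification of the limit: a policy which is greedy for the modified Bellman equation need not be optimal. The example does not contradict the convergence of the iterates. Since the cost does not involve the global distribution, it also applies to the idealized MFC algorithm of \cite{AFLZ23}.

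\appendix
\section{Proof of Lemma \ref{lem:mono}}\label{app:mono}

Constants in this appendix depend only on the quantities listed in the lemma.

\emph{Step 1: a reference game.} For a measure $m$ on $\X\times\A$ with first marginal $m_\X$, put
\[
\mathcal C_\mu(m)=\langle m,f_0\rangle+\sum_i\big\langle m_\X,\,g_i(\cdot,(1-\kappa_i)\mu+\kappa_im_\X)\big\rangle .
\]
Along a variation $v$ of $m_\X$, the $i$-th term has second derivative
\[
2\kappa_i\langle v,Dg_i\,v\rangle+\kappa_i^2\sum_xm_\X(x)D^2g_i(x,\cdot)[v,v]\ge0 .
\]
So $m\mapsto\nabla\mathcal C_\mu(m)$ is monotone for fixed $\mu$. On the diagonal $\mu=m_\X$, this gradient equals
\[
f_0+\sum_i\big[(1-\kappa_i)g_i(\cdot,\mu)+\kappa_i\nabla_\mu\langle\mu,g_i(\cdot,\mu)\rangle\big].
\]
This is monotone in $m$ as well. Indeed, the computation above shows that $\mu\mapsto\langle\mu,g_i(\cdot,\mu)\rangle$ is convex whenever $\kappa_i>0$.

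Let $m^\sigma(x,a)=d^\sigma(x)\sigma(a|x)$. Define $\Q^\circ(\sigma;\mu)$ by \eqref{eq:Q}, with $\mathcal C_\mu(m^\sigma)$ in place of $J_\infty$ and $d^\sigma$ in place of $d$. Set $\mu^\sigma=d^\sigma$ in the first case of the lemma, and $\mu^\sigma=\mu$ in the second. Put
\[
G^\circ(\sigma)=\Q^\circ(\sigma;\mu^\sigma)+\phi^{-1}\log\sigma,\qquad
c^\sigma=\nabla\mathcal C_{\mu^\sigma}(m^\sigma)+\phi^{-1}\log\sigma .
\]
The gradient of $m\mapsto\sum m\log(m/m_\X)$ at $m^\sigma$ is $\log\sigma$. As in \eqref{eq:grad}, $G^\circ(\sigma)(x,a)$ therefore equals $\langle\partial_{x,a}m^\sigma,c^\sigma\rangle/d^\sigma(x)$ up to a function of $x$. This is the centered Q-function of $\sigma$ in the ordinary Markov decision process with kernel $p^\circ$ and cost $c^\sigma$. The performance difference identity \cite{KL02}, which also holds for $\gamma=1$, reads
\[
[\sigma'-\sigma,G^\circ(\sigma)]_{\sigma'}=\langle m^{\sigma'}-m^\sigma,c^\sigma\rangle .
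\]
Exchange $\sigma$ and $\sigma'$, add the two identities, and use monotonicity:
\begin{equation}\label{eq:ref}
[\sigma'-\sigma,G^\circ(\sigma)]_{\sigma'}+[\sigma-\sigma',G^\circ(\sigma')]_\sigma\le-\phi^{-1}\big(\mathcal K(\sigma',\sigma)+\mathcal K(\sigma,\sigma')\big).
\end{equation}

\emph{Step 2: comparison with the true game.} We claim that $\mathcal E(\sigma)=\Q(\sigma)-\Q^\circ(\sigma;\mu^\sigma)$ has supremum norm and Lipschitz constant at most $C\varepsilon$ on $\Pi_\phi$.

In the first case, regard all quantities as functions of $(\sigma,\sigma')$. The outside distribution is $\nu(\sigma')$ in the true game and $d^{\sigma'}$ in the reference game. In the second case it is $\mu$ in both. By the implicit function theorem, the tuple $\bmu$ of \eqref{eq:xi} is bounded in $C^2$. Hence $p(\cdot|\cdot,\cdot,\bmu)-p^\circ$ is $O(\|Dp\|_{C^2})$ in $C^2$. For a transition matrix $P\ge c_{min}$,
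\[
d=\Lambda+(1-\gamma)(\mu_{in}-\Lambda)(I-\gamma P)^{-1}.
\]
The inverse acts on vectors with zero sum, and has norm at most $1/\theta$ there. Both $\Lambda$ and this inverse are smooth in $P$, uniformly in $\gamma$. It follows that, in $C^2$, $d-d^\sigma=O(\|Dp\|_{C^2})$, and the true and reference tuples differ by $O(1-\gamma+\|Dp\|_{C^2})$. The values of $f$ at these two tuples then differ by $O(\|Df\|_{C^2}(1-\gamma+\|Dp\|_{C^2}))$ in $C^2$. Thus the two unregularized costs, and the two occupation laws, differ by $O(\varepsilon)$ in $C^2$.

The set $\Pi_\phi$ is convex, since it is defined by the inequalities $\sigma(a|x)\le e^{2\phi R_0}\sigma(a'|x)$. On it, $\phi^{-1}H(\sigma(x))$ is bounded by $\log|\A|$ and has Lipschitz constant at most $2R_0$. The claim now follows from \eqref{eq:Q}, after setting $\sigma'=\sigma$.

\emph{Step 3: conclusion.} At the fixed point, $G^\circ(\pi^*)+\mathcal E(\pi^*)$ does not depend on the action. Use \eqref{eq:ref} with $\sigma'=\pi^*$. The left side of \eqref{eq:key} is then at most
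\[
-\phi^{-1}\big(\mathcal K(\pi^*,\sigma)+\mathcal K(\sigma,\pi^*)\big)+[\sigma-\pi^*,\mathcal E(\pi^*)]_\sigma-[\sigma-\pi^*,\mathcal E(\sigma)]_{\pi^*}.
\]
By Step 2, the last two terms add up to at most $C\varepsilon|\sigma-\pi^*|^2$. By Pinsker's inequality, this is at most $C_0\varepsilon\,\mathcal K(\sigma,\pi^*)$ for a suitable $C_0$. If $C_0\phi\varepsilon\le1$, we obtain \eqref{eq:key}. \qed

\section{Proof of Lemma \ref{lem:avg}}\label{app:avg}

We use the Poisson equation method of \cite{BMP90}. Write $\bar G_k=\bar G_k(\pi_k,\bmu_k)$. Let $u_k$ be the centered solution of
\[
u_k(y)=\E_{\pi_k,\bmu_k}\big[G_k(T)-\bar G_k+u_k(Y')\,\big|\,Y=y\big].
\]
By the uniform Doeblin condition, $\|u_k\|_\infty\le C$ and $\|u_{k+1}-u_k\|_\infty\le C\varkappa_k$. The variables $M_k=G_k(T_k)-\bar G_k+u_k(Y_{k+1})-u_k(Y_k)$ are bounded martingale differences, and
\[
G_k(T_k)-\bar G_k=M_k+\big(u_k(Y_k)-u_{k+1}(Y_{k+1})\big)+(u_{k+1}-u_k)(Y_{k+1}).
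\]
Multiply by $a_k$ and sum over $k<n$. Apply Burkholder's inequality to the first term, summation by parts to the second, and Minkowski's inequality to the third. The boundary terms are at most $C\max_ka_k\le C(\sum_ka_k^2)^{1/2}$. \qed

\end{document}
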